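# Beyond Observability Maintenance: Sufficient and Necessary Conditions for the Consistency Horizon of Small-Noise EKF-SLAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent extended Kalman filters (EKFs) for simultaneous localization and mapping (SLAM) are designed by choosing an atlas in which the unobservable subspace is constant. This rank condition does not say how long the filter stays correct. We study that question for every smooth atlas. We assume a fixed set of static features, odometry noise in every pose direction, Gaussian noises of size $\epsilon\to0$, and bounded, uniformly observable routes. A filter is called consistent if its Gaussian approaches the exact posterior in total variation, for Gaussian priors that may include an uncertain world frame or a surveyed map. Three checkable conditions sort all atlases into four classes, $\alpha=0,\frac23,1,2$, and the filter is consistent for $N$ steps if $N\epsilon^\alpha\to0$. For $\alpha<2$ this is also necessary. For $\alpha=2$ it is necessary for point features with isotropic observation noise, where every such filter underestimates the size of the map. Observability maintenance only separates class 0 from the others. Class 2 needs two further conditions, one of which is a dual constraint on the subspace reached by the process noise. This gives a rule for selecting an affine EKF. The two affine EKFs proposed for point features by Song, Zhao and Huang fall into different classes, 2 and 1.

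## I. Introduction

The EKF is a standard online estimator for SLAM, and its best known defect is inconsistency. The accepted remedy is to linearize so that the filter has the same unobservable directions as the system. Song, Zhao and Huang [1] turned this remedy into a design procedure. They showed that an EKF maintains observability when its atlas makes the unobservable subspace independent of the state, and they constructed such atlases by affine transformations (Aff-EKFs).

Two questions remain. First, observability maintenance is a property of Jacobians, whereas the user needs a correct description of the estimation error. Does the former give the latter, and for how long? Second, the procedure produces many filters for one problem, and [1] leaves open how to select among them.

We answer both questions in the small-noise setting of Section III. It has fixed static features, nondegenerate odometry noise, and bounded, uniformly observable routes. Consistency means agreement with the exact posterior. The answer depends on three conditions on the atlas:

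- **(O)** the unobservable subspace is constant;
- **(C)** a pure pose correction does not move the features at second order;
- **(R)** the subspace reached by the process noise does not depend on the pose.

| First condition that fails | Class $\alpha$ | Consistent for $N$ steps if | Examples with 3D point features |
|---|---|---|---|
| (O) | 0 | never | standard EKF |
| (C) | 2/3 | $N\ll\epsilon^{-2/3}$ | plain robocentric EKF, Pseudo-RI-EKF |
| (R) | 1 | $N\ll\epsilon^{-1}$ | Aff-EKF v2 of [1] |
| none | 2 | $N\ll\epsilon^{-2}$ | Aff-EKF v1 of [1], right invariant EKF |

The contributions are as follows.

- We classify all smooth atlases. Each horizon in the table is attained with an explicit error rate (Theorem 1), and the first three rows are sharp in every problem of our setting (Theorem 2). The failure in class 0 uses a world frame with uncertainty of order one.
- For point features with isotropic observation noise, no atlas is consistent on a horizon of order $\epsilon^{-2}$ (Theorem 3). The classification is then exact (Theorem 4).
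- We obtain a selection rule for Aff-EKFs, and a class 2 Aff-EKF for every type of feature covered by the setting (Section V).

## II. Related Works

### A. Inconsistency Issue

Julier and Uhlmann [2] exhibited the inconsistency of the standard EKF. It was traced to the evaluation points of the Jacobians [3] and to a loss of unobservable directions [4]. The characterization of observability maintenance by a constant unobservable subspace is due to [1] and to Hao, Tian and He [7]. A step-by-step refinement is given in [8]. These results concern the linearized model and do not bound the distance to the posterior.

Small-noise efficiency of the EKF was studied by Picard [11], and Wasserstein bounds for a step of a Gaussian filter are given in [12]. Ljung [13] showed that EKF parameter estimates can be biased. The size bias in Theorem 3 is related to the known bias of superimposition estimators in shape analysis [14].

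### B. Consistent Estimators

The right invariant EKF (RI-EKF) maintains observability through a Lie group structure [5], [6]. Zhang et al. [6] observed in simulation that a robocentric EKF degrades at high noise. They also found that their Pseudo-RI-EKF performs poorly, although it has the same Jacobians as the RI-EKF. Both kinds of filter belong to class 2/3 below. The geometry of the covariance reset is analyzed in [9].

The closest idea to (R) and (C) that we know is due to Barrau and Bonnabel [10], who design EKFs that preserve exact equality constraints. In SLAM the map is never known exactly, but its uncertainty shrinks until a similar requirement appears. We know of no earlier classification of atlases by the time for which they remain consistent.

Our proofs use conditionally Gaussian filtering [15], a Hellinger argument of the type found in [16], and Friedland's separation of static states [17].

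## III. Preliminary Knowledge

### A. System Model

The state is $X=(T,\ell)\in\mathcal G\times\mathcal L$. The pose $T$ lies in a Lie group $\mathcal G$, and the features $\ell$ lie in a manifold $\mathcal L$. Given the odometry readings $u_n\in\mathcal G$, the system is

$$T_n=T_{n-1}\,U(u_n,\epsilon\Sigma^{1/2}w_n),\qquad \ell_n=\ell_{n-1},\qquad z_n=h_n(X_n)+\epsilon v_n. \tag{1}$$

Here $w_n,v_n$ are independent standard normal vectors and $\Sigma>0$. The map $U$ is smooth, $U(u,0)=u$, and $\partial_wU(u,0)$ is invertible. Each $h_n$ belongs to a finite family of observation maps, which records the visible features. Observation covariances are absorbed into $h_n$.

A Lie subgroup $\mathcal S\subset\mathcal G$, with Lie algebra $\mathfrak s$, acts on $\mathcal L$. Every observation map is invariant under $(T,\ell)\mapsto(ST,S\ell)$ for $S\in\mathcal S$. Let $\mathcal N(X)$ be the tangent space to the orbit of $X$; this is the *unobservable subspace*. Let $\mathcal R(X)$ consist of the tangent vectors with $\dot\ell=0$; this is the *reachable subspace*.

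**Assumption 1.** We work on an open set $\mathcal U$ of states. On $\mathcal U$ the observation maps are smooth, the infinitesimal action $\mathfrak s\to T_\ell\mathcal L$ is injective, and one observation map (all features visible) has a Jacobian with kernel exactly $\mathcal N$.

This covers the three applications of [1] away from degenerate configurations.

### B. Routes and Priors

A *route* consists of an initial state $(T_0^*,\ell^*)$, the sequences $u_n,h_n$, the matrix $\Sigma$, and a smooth map $\sigma:\mathbb R^{\dim\mathcal L-\dim\mathcal S}\to\mathcal L$. We require that $\sigma(0)=\ell^*$ and that $\sigma$ is transversal to the orbit there. Put $T_n^*=T_{n-1}^*u_n$. We use the coordinates $x=(a,y,m)$ given by

$$\Phi_n(x)=\exp(a)\cdot\big(\exp(y)T_n^*,\ \sigma(m)\big). \tag{2}$$

Thus $a\in\mathfrak s$ is the placement of the map in the world, $m$ is its shape, and $y$ is the pose relative to the map. Outside a neighbourhood of $y=0$, we read $\exp(y)$ as any Borel bijection onto $\mathcal G$.

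We write $s=(a,m)$ for the static block and $o=(y,m)$ for the observable block. The inclusion matrices of blocks are $E_a,E_y,E_s$. Near $x=0$, the subspace $\mathcal N$ is the $a$-block and $\mathcal R$ is the $y$-block. In these coordinates $s$ is constant in time, the noise-free propagation is the identity, and $h_n$ does not depend on $a$.

A route is *admissible* if the states $(T_n^*,\ell^*)$ stay in a compact subset of $\mathcal U$ and, for some $n_*$ and $c>0$,

$$\sum_{k=n+1}^{n+n_*}\partial_oh_k(0)^\top\partial_oh_k(0)\ge cI\qquad\text{for all }n. \tag{3}$$

Every route in a compact subset of $\mathcal U$ with all features always visible is admissible.

The prior is $X_0=\Phi_0(x_0)$, where $x_0\sim N(0,\epsilon^2P_0)$ and

$$P_0=(J+\lambda E_sE_s^\top)^{-1}+\kappa^2E_aE_a^\top . \tag{4}$$

The matrix $J>0$ is fixed. The number $\lambda\ge0$ is the weight of an earlier survey of the features, and $\epsilon\kappa\ge0$ is an additional uncertainty of the world frame. We call $\lambda=\kappa=0$ an *ordinary prior*.

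### C. Extended Kalman Filter on Manifolds

An *atlas* is a family of charts $\rho_X$, $X\in\mathcal U$, with $\rho_X(X)=0$ and with $\rho_X(X')$ jointly smooth near the diagonal. Let $A_X$ be the differential of $\rho_X$ at $X$. Its EKF is Algorithm 1 of [1], which linearizes in these charts and applies corrections through $\rho_X^{-1}$.

To write this filter in the coordinates (2), put

$$\mathsf A_n(x)=A_{\Phi_n(x)}\,d\Phi_n(x),\qquad \Psi_n(x,\delta)=\Phi_n^{-1}\rho^{-1}_{\Phi_n(x)}(\mathsf A_n(x)\delta).$$

Let $\epsilon^2P_n$ be the filter's covariance, carried to these coordinates by $\mathsf A_n(\hat x_n)^{-1}$. Let $G_n$ and $H_n$ be the noise and observation Jacobians at $\hat x_{n-1}$. Starting from $\hat x_0=0$ and $P_0$, the algorithm is exactly

$$\begin{aligned}
&P_n^-=P_{n-1}+G_nG_n^\top,\qquad S_n=I+H_nP_n^-H_n^\top,\qquad K_n=P_n^-H_n^\top S_n^{-1},\\
&P_n^\circ=(I-K_nH_n)P_n^-,\qquad \nu_n=(z_n-h_n(\hat x_{n-1}))/\epsilon,\qquad \delta_n=K_n\nu_n,\\
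&\hat x_n=\Psi_n(\hat x_{n-1},\epsilon\delta_n),\qquad L_n=\mathsf A_n(\hat x_n)^{-1}\mathsf A_n(\hat x_{n-1}),\qquad P_n=L_nP_n^\circ L_n^\top .
\end{aligned} \tag{5}$$

We call the passage from $P_n^\circ$ to $P_n$ the *reset*. It is the covariance modification of [1].

### D. Consistency

Let $\pi_n$ be the exact law of $x_n$ given $z_1,\dots,z_n$, and put

$$\mathsf d_n=\|\pi_n-N(\hat x_n,\epsilon^2P_n)\|_{\rm TV}.$$

We set $\mathsf d_n=1$ if the estimate has left the coordinate neighbourhood.

**Definition 1.** An atlas is *consistent on the horizon* $N=N(\epsilon)\ge1$ if $\mathbb E\max_{n\le N}\mathsf d_n\to0$ as $\epsilon\to0$. This is required for every admissible route, every $J$, every $\lambda(\epsilon)\le N$ and every $\kappa(\epsilon)$.

This implies the usual criterion: the normalized estimation error squared (NEES) $(x_n-\hat x_n)^\top(\epsilon^2P_n)^{-1}(x_n-\hat x_n)$ is asymptotically chi-square. It also requires the filter to use all the available information.

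## IV. Sufficient and Necessary Conditions for Consistency

### A. Motivating Example

Consider 3D point features $p_i$ and a robot pose $(R,p)$. Let $\eta$ be the standard error state. Both Aff-EKFs of [1] use $\xi_\theta=\eta_\theta$, and their feature errors are

$$\text{v1:}\ \ \xi_i=\eta_i+p_i^\wedge\eta_\theta,\qquad\qquad \text{v2:}\ \ \xi_i=R^\top(\eta_i+p_i^\wedge\eta_\theta). \tag{6}$$

Both maintain observability. A pure pose error, however, is represented by $\xi_i=p_i^\wedge\xi_\theta$ in v1 and by $\xi_i=R^\top p_i^\wedge\xi_\theta$ in v2. In v2 this subspace turns with every heading correction, so the reset moves a little pose uncertainty into the static map.

The following heuristic predicts the exponents. After $n$ steps the shape of the map has standard deviation about $\epsilon/\sqrt n$.

- A drift of $\epsilon^2$ per step reaches this size at $n=\epsilon^{-2/3}$.
- A random leak of $\epsilon^2$ per step reaches it at $n=\epsilon^{-1}$.
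- A fixed bias of $\epsilon^2$ reaches it at $n=\epsilon^{-2}$.

The theorems below make this rigorous and show that an observability-preserving atlas has no other way to fail earlier.

### B. Sufficient and Necessary Conditions

The three conditions, each required throughout $\mathcal U$, are as follows.

**(O)** The subspace $A_X\mathcal N(X)$ is locally independent of $X$.

**(C)** For $\delta\in\mathcal R(X)$, the feature component of $\rho_X^{-1}(tA_X\delta)$ is $\ell+O(t^3)$.

**(R)** The subspace $A_{(T,\ell)}\mathcal R(T,\ell)$ is locally independent of $T$.

Condition (O) is the criterion of [1] and [7].

**Definition 2.** The *class* $\alpha$ of an atlas is $0$, $2/3$ or $1$ if the first of (O), (C), (R) to fail is respectively (O), (C) or (R). It is $2$ if all three hold.

We say that (C) fails *in shape* at a state if the second-order motion of the features is not tangent to the orbit of $\ell$. We say that (R) fails *in shape* at a state if $A_X(\mathcal N+\mathcal R)$ has a nonzero derivative there in some pose direction.

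**Theorem 1 (Sufficiency).** Under Assumption 1, let the atlas have class $\alpha>0$. For every admissible route and every $J$ there is a constant $C$ such that, for all $\epsilon,\eta>0$, $N\ge1$, $\lambda\le N$ and $\kappa$,

$$\mathbb P\Big(\max_{n\le N}\mathsf d_n>\eta\Big)\le C\,\epsilon N^{1/\alpha}/\eta .$$

*Proof.* See Appendix C.

**Theorem 2 (Necessity).** Under Assumption 1, let the atlas have class $\alpha<2$. Let $t>0$ and $N=\lceil t\epsilon^{-\alpha}\rceil$. There are a stationary admissible route and priors (4) with $\lambda\le N$ such that

$$\liminf_{\epsilon\to0}\ \mathbb E\max_{n\le N}\mathsf d_n>0 .$$

1. If $\alpha=0$, one can take $\lambda=0$ and $\kappa=1/\epsilon$. The failure occurs at the first step.
2. If $\alpha>0$, one can take $\kappa=0$. An ordinary prior suffices if the condition that defines the class fails in shape.
3. If $\alpha=1$, the feature estimate itself fails. With probability bounded below, it is at some step a fixed fraction of a standard deviation away from the centre of the (asymptotically Gaussian) posterior. If (R) fails in shape at every state, this happens with ordinary priors on every admissible route with all features visible.

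*Proof.* See Appendix D.

In the *isotropic point problem*, $\mathcal G=\mathcal S$ is the 2D or 3D rigid motion group, and the all-visible observation is $h=(R^\top(p_i-p))_i$. Define the size of the map by $r=(\sum_i|p_i-\bar p|^2)^{1/2}$, where $\bar p$ is the centroid. Let $\hat r_n$ be the size of the estimated map.

**Theorem 3 (No atlas goes further).** In the isotropic point problem, take any class 2 atlas and any admissible route with all features always visible. For a suitable $\sigma$ and an ordinary prior, there are $c,M,t_0>0$ with the following property. For $0<t\le t_0$ and $N=\lceil t\epsilon^{-2}\rceil$,

$$\limsup_{\epsilon\to0}\ \mathbb E\,\varphi\Big(\sqrt{N+1}\ \frac{\hat r_N-r}{\epsilon}\Big)\le-c\sqrt t,\qquad \liminf_{\epsilon\to0}\ \mathbb E\,\mathsf d_N\ge\frac{c\sqrt t}{2M}.$$

Here $\varphi$ clips its argument to $[-M,M]$, and the argument is taken as zero if the estimate has left the coordinate neighbourhood.

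*Proof.* See Appendix E.

Failure on one horizon implies failure on every longer one. Theorems 1–3 therefore give the main result.

**Theorem 4.** Under Assumption 1, an atlas is consistent on every horizon $N=o(\epsilon^{-2})$ if and only if (O), (C) and (R) hold. If $\alpha<2$, or if the problem is the isotropic point problem, an atlas of class $\alpha$ is consistent on the horizon $N$ if and only if $N\epsilon^\alpha\to0$.

## V. Applications

### A. Selecting an Affine EKF

Suppose that the features have vector coordinates and that the standard atlas corrects them additively. In an affine atlas, $\rho_X^{-1}(tA_X\delta)$ is the standard correction by $t\delta$, so (C) holds automatically.

**Corollary 1.** An affine atlas satisfying (O) has class 2 if it satisfies (R), and class 1 otherwise. A class 2 affine atlas always exists.

*Proof.* Only existence remains. Write $\xi=\dot TT^{-1}$, and fix a linear projection $\varpi$ of the Lie algebra of $\mathcal G$ onto $\mathfrak s$. Set

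$$A_X(\dot T,\dot\ell)=\big(\xi,\ \dot\ell-(\varpi\xi)\cdot\ell\big). \tag{7}$$

Then $A_X\mathcal N=\mathfrak s\times\{0\}$. Also $A_X\mathcal R=\{(\xi,-(\varpi\xi)\cdot\ell)\}$, which does not involve $T$. ∎

Thus the row operations of [1] should be chosen so that they also keep the reachable subspace free of the pose. A second design in [7] makes the propagation Jacobian constant. If that Jacobian is the identity for every input, (R) follows, because propagation preserves $\mathcal R$.

### B. Point Feature based SLAM

*Aff-EKF v1 and the RI-EKF have class 2.* They share the same $A_X$, which satisfies (O) by [1] and (R) by (6). For the RI-EKF, a correction in $A_X\mathcal R$ with rotation part $\theta$ sends $p_i$ to $e^{\theta^\wedge}p_i-J_l(\theta)\theta^\wedge p_i=p_i$, where $J_l$ is the left Jacobian. So (C) holds.

*Aff-EKF v2 has class 1.* Put $q_i=R^\top p_i$. The subspace $A_X(\mathcal N+\mathcal R)$ consists of the pose block and the infinitesimal rigid motions of $(q_i)$. If $R$ turns about an axis $\theta$, the element $(\theta^\wedge q_i)_i$ changes at a rate proportional to $((\theta^\wedge)^2q_i)_i$. This is not an infinitesimal rigid motion, because

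$$\langle q_i-q_j,(\theta^\wedge)^2(q_i-q_j)\rangle=-|\theta\times(q_i-q_j)|^2 \tag{8}$$

is nonzero for some pair. Hence (R) fails in shape at every state. On every admissible fully observed route with an ordinary prior, the map of v2 departs from the posterior within $O(\epsilon^{-1})$ steps. The map of v1 does not depart for $o(\epsilon^{-2})$ steps.

*The Pseudo-RI-EKF of [6] has class 2/3.* It has the $A_X$ of v1 and the correction $p_i\mapsto e^{\theta^\wedge}p_i+\xi_i$. On $A_X\mathcal R$ this is $p_i+\frac12(\theta^\wedge)^2p_i+O(|\theta|^3)$. By (8), (C) fails in shape.

*The plain robocentric EKF has class 2/3.* We mean the atlas $(\log(T\hat T^{-1}),\,T^{-1}\ell-\hat T^{-1}\hat\ell)$, without the delayed composition of [18]. It satisfies (O). A pure pose correction with body rotation $\theta$ increases $|q_i-q_j|^2$ by $|\theta\times(q_i-q_j)|^2$, so (C) fails in shape.

### C. Constrained Points and Plane Features

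For points on a horizontal plane, the Aff-EKFs of [1] add to each feature error a multiple of the yaw error. The coefficient depends only on that feature, so (R) holds. The plane-feature Aff-EKF of [1] is exactly (7). All these filters have class 2.

## VI. Discussion

The results are asymptotic in $\epsilon$, and the constants depend on the route and on the number of features. Exploration with a growing map, inertial dynamics, iterated updates and first-estimate Jacobians are not covered.

Definition 1 is stronger than a NEES test. Theorem 2 does not exclude a suboptimal filter whose NEES happens to be correct. It also makes no claim about class 0 filters when the world frame is known accurately.

The bias in Theorem 3 comes from the algorithm. With $k$ features in dimension $d$, the statistic $r(z_n)^2-d(k-1)\epsilon^2$ is an exactly unbiased estimate of $r^2$. To remain consistent beyond $\epsilon^{-2}$ steps in this problem, one must change something other than the atlas.

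## VII. Conclusion

In small-noise SLAM with fixed features, observability maintenance is the first of three conditions that determine how long an EKF follows the posterior. The other two protect the static map from pose corrections. Together they select the affine EKFs that are consistent for $o(\epsilon^{-2})$ steps, and in the isotropic point problem no atlas does better.

## Appendix A. A Reference Filter

Constants $c,C$ depend only on the system, the atlas, the route and $J$. We take $\epsilon$ small, and $\kappa=0$ unless stated otherwise. For matrices, $\asymp$ refers to the positive semidefinite order. Put $|x|_P^2=x^\top P^{-1}x$ and

$$\omega_n=n+\lambda+1,\qquad D_n={\rm diag}(\omega_0^{-1/2}I_a,\ I_y,\ \omega_n^{-1/2}I_m).$$

We always assume $\omega_N\le3\epsilon^{-2}$.

Fix a small ball $\mathbb B$ around $0$. By compactness, all coordinate maps have bounded derivatives on $\mathbb B$, uniformly in $n$. Inequality (3) persists when each Jacobian is evaluated at any point of $\mathbb B$. Moreover $H_nE_a=0$ and $G_nG_n^\top=E_y\Omega_nE_y^\top$ with $\Omega_n\asymp I$.

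The *reference filter*, marked by bars, is (5) with $\Psi_n(x,\delta)=x+\delta$ and $L_n=I$. If $\bar x_{n-1}\notin\mathbb B$, it evaluates $h_n,G_n,H_n$ at $0$ instead.

Let $\mathbb P$ be the law of (1). Let $\mathbb Q$ be the law, with the same prior, of

$$x_n=x_{n-1}+\epsilon\bar G_nw_n,\qquad z_n=h_n(\bar x_{n-1})+\bar H_n(x_n-\bar x_{n-1})+\epsilon v_n .$$

The coefficients depend only on past observations. By induction, the posterior under $\mathbb Q$ is exactly $\bar\pi_n=N(\bar x_n,\epsilon^2\bar P_n)$, and the vectors $\iota_n=\bar S_n^{-1/2}\bar\nu_n$ are independent and standard normal.

**Lemma 1.** $\bar P_n\asymp D_n^2$.

*Proof.* Freeze the Jacobians and regard $\bar P_n$ as the posterior covariance of a linear system with unit noises. The prior gives $\bar P_{n,ss}\le C/\omega_0$.

By (3), each window of $n_*$ steps gives a least squares estimate of $(y,m)$ with bounded error covariance. Its error involves only the noises of that window. The last window gives $\bar P_{n,yy}\le C$. Averaging over disjoint windows gives $\bar P_{n,mm}\le C/n$. Hence $\bar P_n\le CD_n^2$.

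Next, $|x|^2_{\bar P_n}$ is the least cost of a path ending at $x$, where the cost is the sum of the squared prior, process and observation residuals for zero data. The path with constant $s$ and with $y_k=0$ for $k<n$ costs at most $C(\omega_0|s|^2+n|m|^2+|y|^2)$. This gives the lower bound. ∎

**Lemma 2.** The Hellinger distance $\mathsf H$ between $\mathbb P$ and $\mathbb Q$ on $N$ steps satisfies $\mathsf H^2\le CN\epsilon^2$. Moreover,

$$\mathbb Q\Big(\max_{n\le N}\|\pi_n-\bar\pi_n\|_{\rm TV}>\eta\Big)\le C\epsilon\sqrt N/\eta .$$

*Proof.* Under $\mathbb Q$, $\bar x_n$ is a martingale with $\mathbb E|\bar x_N|^2\le CN\epsilon^2$. It therefore leaves $\frac12\mathbb B$ with probability at most $CN\epsilon^2$.

Generate $x_1,z_1,x_2,z_2,\dots$ in turn. Let $\chi_k$ be the squared Hellinger distance between the two laws of the $k$th variable given the past. Let $e$ be the difference between the current state and the current reference estimate, divided by $\epsilon$. We claim that, before the exit,

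$$\chi_k\le C\epsilon^2(1+|e|^8).$$

This is trivial if $|e|>\epsilon^{-1/4}$. Otherwise, for an observation, the two normalized means differ by $O(\epsilon|e|^2)$. For a motion with $|w|\le\epsilon^{-1/4}$, the true increment is $\epsilon\bar G_n(w+\psi(w))$, where $\psi(0)=0$ and $|d\psi|\le C\epsilon(|e|+|w|)$. By change of variables, the density ratio is $1+O(\epsilon(1+|e|+|w|)^3)$. The claim follows. By Lemma 1, the expected sum $\chi$ of the $\chi_k$ before the exit is at most $CN\epsilon^2$.

Let $M_k$ be the square root of the likelihood ratio of the absolutely continuous part of $\mathbb P$. It is a $\mathbb Q$-supermartingale with conditional decrement $M_{k-1}\chi_k/2$ and conditional variance at most $M_{k-1}^2\chi_k$. Stop at the time $\varsigma$ when $M\ge2$, the exit occurs, or the sequence ends. The martingale part $M'$ has $\mathbb E(M'_\varsigma)^2\le4\chi$. On $\{M_\varsigma\ge2\}$ we have $M_\varsigma\le2(M'_\varsigma)^2$. Hence

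$$\tfrac12\mathsf H^2=1-\mathbb EM_{\rm end}\le\chi+8\chi+2\,\mathbb Q(\text{exit})\le CN\epsilon^2 .$$

Finally, $\|\pi_n-\bar\pi_n\|_{\rm TV}$ is at most the density of the measure $|\mathbb P-\mathbb Q|$ with respect to $\mathbb Q$, both restricted to $z_1,\dots,z_n$. This density is a nonnegative supermartingale with mean at most $2\mathsf H$. The maximal inequality finishes the proof. ∎

## Appendix B. The Gain on the Static States

For a covariance $P$, define

$$V=P_{ym}P_{mm}^{-1},\qquad \Pi=P_{yy}-VP_{my},\qquad W=(W_y,W_m)=P_{ao}P_{oo}^{-1}.$$

Put $\Theta_n=\sum_{k=1}^n(W_{k,m}-W^\circ_{k,m})$ and $\vartheta=\epsilon^{1/2}$.

**Lemma 3.** Consider (5) with Jacobians evaluated in $\mathbb B$. Suppose that $P_k\asymp D_k^2$ for $k<n$, and that for $1\le k<n$,

$$L_{k,oa}=0,\quad |L_k-I|\le\vartheta,\quad |L_{k,sy}|\le\vartheta(|K_{k,s}|+1/\omega_k),\quad |\Theta_k|\le1 .$$

Then

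$$|W_n^\circ|+\omega_n|W^\circ_{n,y}|+\omega_n|P^\circ_{n,so}|+\omega_n|K_{n,s}|\le C, \tag{9}$$

$$\omega_n|P^\circ_{n,sy}|\le C\Big(|V_0|+\omega_0|W_{0,y}|+\max_{k\le n}|H_{k,y}^\top H_{k,m}|+\vartheta^{1/2}\Big). \tag{10}$$

In particular, (9) holds for the reference filter.

*Proof.* We have $P_k^-\asymp P_k^\circ\asymp D_k^2$, so $\Pi\asymp I$ throughout. The $y$-rows of $P_{oo}^{-1}$ are $\Pi^{-1}(I,-V)$. This gives the following identities.

- Propagation: $\Pi^-=\Pi+\Omega$, $\ V^-=V$, $\ W_y^-=W_y\Pi(\Pi^-)^{-1}$, and $W_m^-=W_m+W_y\Omega(\Pi^-)^{-1}V$.
- Update: $\Pi^\circ\le\Pi^-$, $\ (\Pi^\circ)^{-1}V^\circ=(\Pi^-)^{-1}V-H_y^\top H_m$, and $W^\circ=W^-$.
- Reset: $W=(L_{aa}W^\circ+L_{ao})L_{oo}^{-1}$.

Since $\Omega\asymp\Pi\asymp I$, we have $\Pi\le q^2\Pi^-$ for a constant $q<1$. Propagation followed by update therefore gives

$$|(\Pi^\circ)^{-1/2}V^\circ|\le q|\Pi^{-1/2}V|+C|H_y^\top H_m|,\qquad |W_y^\circ(\Pi^\circ)^{1/2}|\le q|W_y\Pi^{1/2}| .$$

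Assume inductively that (9) holds before time $n$ with a constant $C'$. Then the reset at time $k<n$ changes $P_{yy}$ by $O_{C'}(\vartheta)$. It changes $P_{mo}$ and $W_y$ by $O_{C'}(\vartheta/\omega_k)$. For small $\epsilon$, it thus changes $\Pi$ and $V$ by at most $\vartheta^{1/2}$, and $W_y$ by at most $\vartheta^{1/2}/\omega_k$.

Iterate the two contractions, with $q$ slightly increased. With constants independent of $C'$, we obtain for $k\le n$

$$|V_k^\circ|\le C\big(|V_0|+\max_{j\le k}|H_{j,y}^\top H_{j,m}|+\vartheta^{1/2}\big),\qquad |W^\circ_{k,y}|\le C\big(q^k|W_{0,y}|+\vartheta^{1/2}/\omega_k\big).$$

By (4), $|V_0|+\omega_0|W_0|\le C$. Hence

$$|W^\circ_{n,m}|\le|W_0|+1+C\sum_{k<n}|W_{k,y}|\le C(1+\vartheta^{1/2}\log\omega_n)\le C .$$

Now $P_{mo}=P_{mm}(V^\top,I)$, $\ P_{ao}=W_yP_{yo}+W_mP_{mo}$ and $K=P^\circ H^\top$. These give (9) and (10), and close the induction. ∎

## Appendix C. Proof of Theorem 1

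We work under $\mathbb Q$, and $\mathbb E_{n-1}$ denotes expectation given the past observations. Both filters are functions of the $\iota_n$. We replace $\iota_n$ by zero when $|\iota_n|>\epsilon^{-1/12}$. Up to time $N$, this changes nothing outside an event of probability $O(\epsilon^4)$. The new $\bar\nu_n$ is conditionally symmetric, has bounded moments, and has covariance $\bar S_n+O(\epsilon)$.

Define $b_n$ by $\hat x_n=\hat x_{n-1}+\epsilon(\delta_n+b_n)$, with $b_0=0$. Put

$$\begin{aligned}
&d_n=(\hat x_n-\bar x_n)/\epsilon-E_yb_{n,y},&&\beta_n=\nu_n-\bar\nu_n,&&g_n=|\bar P_n^{-1/2}(K_n-\bar K_n)|,\\
&\mathcal E_n=|d_n|^2_{\bar P_n},&&\mathcal C_n={\rm KL}\big(N(0,\bar P_n)\,\|\,N(0,P_n)\big),&&Z_n=L_{n,aa}\cdots L_{1,aa}.
\end{aligned}$$

The quantities $\beta_n$, $g_n$ and $P_n^\circ$ are known at time $n-1$.

Let $\tau$ be the first $n$ at which one of the following occurs:

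- $\bar x_n\notin\frac12\mathbb B$;
- $\mathcal E_n+\mathcal C_n>c_0$;
- $|Z_n-I|>1$;
- in class 2 only, $|\Theta_n|>1$.

The constant $c_0$ is small, so $\frac12\bar P_n\le P_n\le2\bar P_n$ for $n<\tau$.

For $n\le\tau$ we have $|\beta_n|\le C$ and $|\delta_n|\le C\epsilon^{-1/12}$. Taylor's formula gives

$$b_n=\tfrac\epsilon2B_n[\delta_n,\delta_n]+\epsilon^2B_n'[\delta_n,\delta_n,\delta_n]+O(\epsilon^3|\delta_n|^4),\qquad L_n=I+\epsilon\Gamma_n[\delta_n]+O(\epsilon^2|\delta_n|^2). \tag{11}$$

The multilinear maps $B_n,B_n',\Gamma_n$ are bounded smooth functions of $\hat x_{n-1}$. The three conditions have the following consequences:

$$\text{(O): }L_{oa}=0;\qquad \text{(C): }|b_s|\le C(\epsilon|\delta_s||\delta|+\epsilon^2|\delta|^3);\qquad \text{(R): }|L_{sy}|\le C\epsilon(|\delta_s|+|b_s|). \tag{12}$$

The last one holds because the $sy$-block of $\mathsf A_n(x')^{-1}\mathsf A_n(x)$ vanishes whenever $x$ and $x'$ have the same $s$-block.

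**Proposition 1.** Let $\alpha>0$ and $\omega_N\le3\epsilon^{-\alpha}$. Let $\Delta$ be $\epsilon N\sqrt{\omega_N}$, $\epsilon\sqrt{N\omega_N}$ or $\epsilon\sqrt N$ for $\alpha=2/3$, $1$ or $2$ respectively. Put $\mathcal V_n=\mathcal E_n+C_1\mathcal C_n$, where $C_1$ is a large constant. For every stopping time $\tau'\le\tau\wedge N$,

$$\mathbb E\,\mathcal V_{\tau'}+\mathbb E\sum_{n\le\tau'}(g_n^2+|\beta_n|^2)\le C\Delta^2 .$$

Also $\mathbb E\max_{n\le\tau\wedge N}(|b_n|^2+|Z_n-I|^2)\le CN\epsilon^2$ and $\mathbb Q(\tau\le N)\le C\Delta^2$.

*Proof.* Let $n\le\tau\wedge N$, and put $\Xi_n=(D_n^{-1}L_nD_n-I,\ \sqrt{\omega_n}\,b_{n,s})$.

*Step 1: the size of $\Xi_n$.* We claim the following bounds.

| $\alpha$ | bound on $\lvert\mathbb E_{n-1}\Xi_n\rvert$ | bound on $\mathbb E_{n-1}\lvert\Xi_n\rvert^2$ |
|---|---|---|
| 2/3 | $C\epsilon\sqrt{\omega_n}$ | $C\epsilon^2\omega_n$ |
| 1 | $C\epsilon\sqrt{\omega_n}(g_n+\lvert\beta_n\rvert)+C\epsilon/\sqrt{\omega_n}$ | $C\epsilon^2\omega_n$ |
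| 2 | $C\epsilon\lvert\beta_n\rvert+C\epsilon/\sqrt{\omega_n}$ | $C\epsilon^2$ |

Conjugation by $D_n$ multiplies each block by at most $\sqrt{\omega_n}$. With (11), this gives the first row.

By symmetry, the linear and cubic forms in $\delta_n=K_n(\bar\nu_n+\beta_n)$ have conditional mean $O(|\beta_n|)$. Hence $|\mathbb E_{n-1}L_n-I|\le C(\epsilon|\beta_n|+\epsilon^2)$. Under (C) we also have

$$|\mathbb E_{n-1}b_{n,s}|\le C(\epsilon|K_{n,s}|+\epsilon^2|\beta_n|+\epsilon^3).$$

Lemma 3 for the reference filter gives $|K_{n,s}|\le C(1/\omega_n+g_n)$. The second row follows, using $\epsilon\omega_n\le3$.

In class 2, (12) shows that Lemma 3 applies to the EKF itself. So $|K_{n,s}|\le C/\omega_n$ and $|L_{n,sy}|\le C\epsilon(1+|\nu_n|)^3/\omega_n$. The only blocks enlarged by the conjugation are $L_{sy}$ and $L_{ma}=0$. This gives the third row.

In all three cases, $|D_n^{-1}L_nD_n-I|=o(1)$ uniformly.

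*Step 2: the covariance.* Compare the two centred linear Gaussian models for the previous state, the new state and the observation. One is defined by $(\bar P_{n-1},\bar G_n,\bar H_n)$, and the other by $(P_{n-1},G_n,H_n)$. Their Jacobians differ by $O(\epsilon)$, and both process noises fill the $y$-block. By the chain rule, their relative entropy is at most $\mathcal C_{n-1}+C\epsilon^2$.

Discard the previous state and condition on the observation. The conditional laws have means $\bar K_nz$ and $K_nz$, and covariances $\bar P_n$ and $P_n^\circ$. Since $\bar S_n\ge I$,

$$\mathcal C_n^\circ+cg_n^2\le\mathcal C_{n-1}+C\epsilon^2, \tag{13}$$

where $\mathcal C_n^\circ$ is defined with $P_n^\circ$ in place of $P_n$.

As a function of $D_n^{-1}L_nD_n$, the quantity $\mathcal C_n$ has bounded second derivatives near $I$. Its gradient at $I$ is $O(\sqrt{\mathcal C_n^\circ})$. Thus

$$\mathbb E_{n-1}\mathcal C_n\le\mathcal C_n^\circ+C\sqrt{\mathcal C_n^\circ}\,|\mathbb E_{n-1}\Xi_n|+C\,\mathbb E_{n-1}|\Xi_n|^2 .$$

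*Step 3: the mean.* Let $d^-=d_{n-1}+E_yb_{n-1,y}=(\hat x_{n-1}-\bar x_{n-1})/\epsilon$. Then

$$d_n=(d^-+\bar K_n\beta_n)+(K_n-\bar K_n)\nu_n+E_sb_{n,s},\qquad |\beta_n+\bar H_nd^-|\le C\epsilon|d^-|^2 . \tag{14}$$

Completing the square in the Kalman update gives

$$|d^-+\bar K_n\beta_n|^2_{\bar P_n}+|\beta_n|^2_{\bar S_n}=|d^-|^2_{\bar P_n^-}+|\beta_n+\bar H_nd^-|^2 .$$

Since $\bar P_n^-=\bar P_{n-1}+E_y\bar\Omega_nE_y^\top$, we have

$$|d^-|^2_{\bar P_n^-}\le\mathcal E_{n-1}+|b_{n-1,y}|^2_{\bar\Omega_n}.$$

Now expand $\mathcal E_n$ using (14). The middle term has normalized conditional mean at most $g_n|\beta_n|$ and second moment $O(g_n^2)$. Young's inequality absorbs $g_n|\beta_n|$ at the price of $Cg_n^2$. By (13), a large $C_1$ absorbs $Cg_n^2$. We obtain

$$\mathbb E_{n-1}\mathcal V_n+c(g_n^2+|\beta_n|^2)\le\mathcal V_{n-1}+C\sqrt{\mathcal V_{n-1}}\,|\mathbb E_{n-1}\Xi_n|+C\big(\mathbb E_{n-1}|\Xi_n|^2+|b_{n-1}|^2+\epsilon^2\big). \tag{15}$$

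*Step 4: summation.* Insert Step 1 into (15). Absorb the terms containing $g_n$ or $\beta_n$ by Young's inequality, using $\mathcal V_{n-1}\le C$. By (11), $\mathbb E_{n-1}|b_n|^2\le C\epsilon^2$. Summing, we find that $f=\sup_{\tau'}\mathbb E\mathcal V_{\tau'}$, which is finite, satisfies $f\le C\Delta\sqrt f+C\Delta^2$. This proves the first assertion. Optional stopping then gives

$$\mathbb Q\Big(\max_{n\le\tau\wedge N}\mathcal V_n>\eta^2\Big)\le C\Delta^2/\eta^2 . \tag{16}$$

The increments of $Z_n$ are smooth functions of $\epsilon\delta_n$ that vanish at zero and have bounded predictable coefficients. In class 2 the same holds for $\Theta_n$, by (9). These increments have conditional mean $O(\epsilon|\beta_n|+\epsilon^2)$ and second moment $O(\epsilon^2)$. By the Doob and Cauchy–Schwarz inequalities, the maxima of $|Z_n-I|^2$ and $|\Theta_n|^2$ have mean $O(N\epsilon^2)$. The same bound holds for $\max|b_n|^2\le\sum|b_n|^2$. With (16) and the exit bound of Lemma 2, this gives $\mathbb Q(\tau\le N)\le C\Delta^2$. ∎

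*Proof of Theorem 1.* We may assume that $\epsilon$ is small and that $\epsilon N^{1/\alpha}\le\eta<1$. Then Proposition 1 applies, with $\Delta\le C\epsilon N^{1/\alpha}$.

Now allow any $\kappa$. The law of the data does not change, and $\pi_n$ is convolved with $N(0,\epsilon^2\kappa^2E_aE_a^\top)$. Since $H_nE_a=0$ and $L_{n,oa}=0$, the EKF gains and estimates do not change either. Its matrix $P_n$ increases by $\kappa^2E_aZ_nZ_n^\top E_a^\top$.

Relative bounds in the semidefinite order are preserved under addition. Hence, for $n<\tau$ and uniformly in $\kappa$,

$$\mathsf d_n\le\|\pi_n-\bar\pi_n\|_{\rm TV}+C\big(\sqrt{\mathcal V_n}+|b_n|+|Z_n-I|\big),$$

where the right side refers to $\kappa=0$. Apply Lemma 2, Proposition 1 and (16). Passing from $\mathbb Q$ to $\mathbb P$ costs at most $\mathsf H\le C\epsilon\sqrt N$. ∎

## Appendix D. Proof of Theorem 2

It suffices to treat small $t$. Since $N\epsilon^2\to0$, Lemma 2 lets us replace $\mathbb P$ by $\mathbb Q$ and $\pi_n$ by $\bar\pi_n$. Unless stated otherwise, the route is stationary, with all features visible, at a state where the relevant condition fails. For (O) and (R), we choose a state where the relevant subspace has a nonzero derivative.

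### A. Class 0

Here the linear map $\Gamma_{oa}[\cdot]$ is nonzero. Take $\lambda=0$. The first gain $K_1=(J^{-1}+G_1G_1^\top)H_1^\top S_1^{-1}$ does not depend on $\kappa$. If $H_1^\top v\ne0$, the vectors $J^{-1}H_1^\top v$ fill an open half-space as $J$ varies. We can therefore choose $J$ so that $\Gamma_{oa}[K_1\cdot]\neq0$.

For $\kappa=1/\epsilon$, (5) and (11) give

$$P_{1,oo}=\bar P_{1,oo}+\Gamma_{oa}[K_1\nu_1]\,\Gamma_{oa}[K_1\nu_1]^\top+o(1)$$

in probability. The added matrix converges in law to an almost surely nonzero matrix. The $o$-marginal of the posterior does not depend on $\kappa$. Hence $\liminf\mathbb E\,\mathsf d_1>0$.

### B. Common Setup for Classes 2/3 and 1

Take $\kappa=0$. If the failure is in shape, let $p$ denote the block $m$ and take $\lambda=0$. Otherwise let $p=s$ and $\lambda=N$. For $N/2\le n\le N$, Lemmas 1 and 3 give $\bar P_{n,pp}\asymp I/N$ and $|\bar K_{n,s}|\le C/N$. By (14), for $N/2<n\le\tau\wedge N$,

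$$\sqrt N(d_n-d_{n-1})_p=\sqrt N(K_n-\bar K_n)_p\bar\nu_n+\sqrt N\,b_{n,p}+O\big(|\beta_n|/\sqrt N+g_n|\beta_n|\big). \tag{17}$$

### C. Class 2/3

Some coordinate $j$ of the block $p$ has a nonzero quadratic form $B^j_{yy}$ at $x=0$. The matrix $\Omega$ at $x=0$ ranges over all positive definite matrices as $\Sigma$ varies. Choose $\Sigma$ so that $\mu={\rm tr}(B^j_{yy}\Omega)\ne0$.

Suppose that $\mathbb E\max_{n\le N}\mathsf d_n\to0$ along a sequence $\epsilon\to0$. Two Gaussians that are close in total variation have close normalized parameters. Hence $\max_{n\le\tau\wedge N}\mathcal V_n\to0$ in probability, and $\mathbb Q(\tau>N)\to1$.

Fix a small $\eta>0$. Let $\tau'$ be the minimum of $N$, $\tau$ and the first time at which $\mathcal V_n>\eta^2$. Then $\mathbb Q(\tau'=N)\to1$. Sum (15), using the first row of Step 1 and $N^2\epsilon^2\to0$. This gives

$$\max_n\mathbb E\,\mathcal V_{\tau'\wedge n}+\mathbb E\sum_{n\le\tau'}(g_n^2+|\beta_n|^2)\le C\eta+o(1).$$

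Sum coordinate $j$ of (17) over $N/2<n\le\tau'$ and take expectations. The left side and the error term contribute $O(\sqrt\eta)+o(1)$. The first term on the right has mean zero. For the remaining term, (11) gives

$$\mathbb E_{n-1}b_n^j=\tfrac\epsilon2{\rm tr}\big(B^j(0)\bar K_n\bar S_n\bar K_n^\top\big)+\epsilon\,O(g_n+|\beta_n|+|\hat x_{n-1}|+\epsilon).$$

The matrices $\bar K_n\bar S_n\bar K_n^\top=\bar P_{n-1}-\bar P_n+\bar G_n\bar G_n^\top$ telescope. Also, before $\tau'$, the estimates have mean norm $O(\epsilon\sqrt N)$. The remaining term therefore contributes

$$\tfrac14\epsilon N^{3/2}\mu+o(1)\ \longrightarrow\ \tfrac14t^{3/2}\mu .$$

This is a contradiction for small $\eta$.

### D. Class 1

We use only that all features are visible and that $\Gamma_{py}[E_y\cdot]$ has norm at least $c$ along the route. If (R) fails in shape everywhere, this holds with $p=m$ on every admissible route, by compactness. We take $\mathbb B$ and $c_0$ small. Here $\Delta\asymp t$.

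*Step 1: the gain is perturbed by order $\epsilon$.* Let $N/2\le n\le\tau\wedge N$. We have $K_{n+1,p}=P_{n,po}H_{n+1,o}^\top S_{n+1}^{-1}$. By (11), (O) and $P^\circ_{n,po}=O(N^{-1/2})$,

$$P_{n,po}=P^\circ_{n,po}+\epsilon\,\Gamma_{n,py}[\delta_n]P^\circ_{n,yo}+o(\epsilon).$$

The matrix $H_{n+1,o}^\top S_{n+1}^{-1}$ differs by $O(\epsilon^{11/12})$ from a matrix $F$ known at time $n-1$. Since all features are visible, $FF^\top\ge cI$. The same reasoning shows that $\bar K_{n+1,p}$ is known at time $n-1$ up to $o(\epsilon)$. Therefore

$$(K_{n+1}-\bar K_{n+1})_p=(\text{known at time }n-1)+\epsilon\,\Gamma_{n,py}[K_n\bar\nu_n]P^\circ_{n,yo}F+o(\epsilon).$$

The matrices $P^\circ_{n,yo}F$ and $\bar K_{n,y}$ have full row rank, with singular values at least $c$. Moreover $|\bar K_{n,s}|\le C/N$, and $|K_n-\bar K_n|\le C\sqrt{c_0}+o(1)$ by (13). So the middle term is a linear function of $\bar\nu_n$ with norm at least $c\epsilon$. It follows that $|(K_{n+1}-\bar K_{n+1})_p|\ge c\epsilon$ with conditional probability at least $c$.

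*Step 2: the perturbations accumulate.* Fix a small $\gamma>0$. By Proposition 1 and the pigeonhole principle, some interval $\mathcal I\subset(N/2,N]$ of length $\lfloor\gamma N\rfloor$ satisfies

$$\mathbb E\sum_{n\in\mathcal I,\ n\le\tau}|\beta_n|^2\le C\gamma t^2 .$$

Sum (17) over $n\in\mathcal I$ with $n\le\tau$. By (12), $\mathbb E_{n-1}|b_{n,s}|\le C\epsilon(1/N+g_n+\epsilon)$. The last two terms of (17) thus have expected total absolute value at most $C\gamma t+Ct^2+o(1)$.

The first term of (17) defines a martingale $M$. By Step 1 and the law of large numbers for bounded martingale differences, the sum of its squared increments is at least

$$cN\cdot\gamma N\epsilon^2\ge c\gamma t^2,$$

outside an event of probability $Ct^2+o(1)$. Davis's inequality [19] states that $\mathbb E\max|M|\ge c\,\mathbb E(\sum|M_n-M_{n-1}|^2)^{1/2}$. So $\mathbb E\max|M|\ge c\sqrt\gamma\,t$.

Let $\zeta$ be the maximum of $\sqrt N|d_{n,p}|$ over $N/2\le n\le\tau\wedge N$, or zero if this range is empty. Choosing $\gamma$ small and then $t$ small, we obtain

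$$\mathbb E\zeta\ge c\sqrt\gamma\,t-C\gamma t-Ct^2-o(1)\ge c't .$$

By (16), $\mathbb E\zeta^{3/2}\le Ct^{3/2}$. Hölder's inequality then shows that $\zeta\ge c't/2$ with probability bounded below.

Since $\bar P_{n,pp}\asymp I/N$, this is the displacement asserted in item 3. It bounds $\mathsf d_n$ below whatever $P_n$ is. Indeed, some half-space with $\hat x_n$ on its boundary has mass $1/2$ under the EKF's Gaussian and mass at most $1/2-c''$ under $\bar\pi_n$. ∎

## Appendix E. Proof of Theorem 3

Choose $\sigma(m)=\bar p^*+(r^*+m_1)\psi(m_2,m_3,\dots)$, where $\psi$ takes values in centred configurations of unit norm. Choose $d\psi(0)$ orthogonal to the rigid motions of $\ell^*$. Then $r=r^*+m_1$, and $H_y^\top H_m=0$ whenever $m=0$. Take $J=I$ and $\lambda=\kappa=0$.

Up to a common translation, $h$ equals $r\,e$, where $e$ is the unit configuration $\psi$ seen in the robot frame. The column of $H$ belonging to $m_1$ is $e$. It is orthogonal to all other columns, because $e$ is centred and has unit norm.

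*Step 1: the reference filter shrinks the map.* By this orthogonality, $m_1$ decouples in the reference filter. It has variance $1/(n+1)$ and gain $\bar e_n^\top/(n+1)$, where $\bar e_n$ is the predicted unit configuration. While the reference filter stays in $\mathbb B$, we have under $\mathbb P$

$$(n+1)\bar r_n=n\bar r_{n-1}+r\langle\bar e_n,e_n\rangle+\epsilon\langle\bar e_n,v_n\rangle .$$

Summing, and using $1-\langle\bar e_n,e_n\rangle=\frac12|\bar e_n-e_n|^2$, gives

$$\sqrt{N+1}\ \frac{\bar r_N-r}{\epsilon}=\zeta-\frac{r}{2\epsilon\sqrt{N+1}}\sum_{n\le N}|\bar e_n-e_n|^2 . \tag{18}$$

Here $\zeta=\big((r^*-r)/\epsilon+\sum_n\langle\bar e_n,v_n\rangle\big)/\sqrt{N+1}$ is exactly standard normal.

The vector $\bar e_n$ is fixed before the nondegenerate rotation noise acts on $e_n$. So $|\bar e_n-e_n|\ge c\epsilon$ with conditional probability at least $1/2$. With probability tending to one, the subtracted term in (18) is therefore at least $c_1\sqrt t$.

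*Step 2: the atlas cannot cancel this bias.* Work under $\mathbb Q$. Add to the definition of $\tau$ the condition $|\bar m_n|>\epsilon^{1/2}$, which occurs with probability $O(\epsilon)$ by Doob's inequality. Proposition 1 still holds, with $\Delta^2\asymp t$. Put $\tau'=\tau\wedge N$ and

$$Y=(N+1)^{-1/2}(\tau'+1)\,d_{\tau',m_1}.$$

Then $\mathbb EY^2\le\mathbb E\,\mathcal E_{\tau'}\le Ct$. We claim that $|\mathbb EY|\le Ct+o(1)$.

By (14), for $n\le\tau'$,

$$\big|\mathbb E_{n-1}[(n+1)d_{n,m_1}-nd_{n-1,m_1}]\big|\le C\big(\epsilon|d^-|^2+\sqrt n\,g_n|\beta_n|+n|\mathbb E_{n-1}b_{n,m_1}|\big). \tag{19}$$

After summation and division by $\sqrt{N+1}$, the first two terms have expectation $O(t)$, by Proposition 1. For the third term, (11) and (C) give

$$|\mathbb E_{n-1}b_{n,m_1}|\le C\big(\epsilon\,|\mathbb E_{n-1}\delta_{n,s}\delta_n^\top|+\epsilon^2|\beta_n|+\epsilon^3\big).$$

We have $V_0=0$, $W_0=0$ and $H_{k,y}^\top H_{k,m}=O(\epsilon^{1/2})$ for $k\le\tau$. So (9) and (10) give, uniformly in $n\le\tau'$,

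$$K_{n,s}H_{n,y}=P^\circ_{n,sy}H_{n,y}^\top H_{n,y}+P^\circ_{n,sm}H_{n,m}^\top H_{n,y}=o(1)/n .$$

On the other hand, $K_n^\top=H_nP_n^\circ$ and $\bar S_n=I+\bar H_n\bar P_n^-\bar H_n^\top$. The $m$-rows of both covariances are $O(n^{-1/2})$. Thus $\bar S_nK_n^\top$ equals $H_{n,y}$ times a bounded matrix, plus $O(\epsilon+n^{-1/2})$. Since

$$\mathbb E_{n-1}\delta_{n,s}\delta_n^\top=K_{n,s}\big(\bar S_n+\beta_n\beta_n^\top+O(\epsilon)\big)K_n^\top,$$

we obtain

$$n\,|\mathbb E_{n-1}\delta_{n,s}\delta_n^\top|\le o(1)+C(n^{-1/2}+|\beta_n|).$$

The third term of (19) therefore contributes $o(1)+O(t^{3/2})$. This proves the claim.

*Step 3: return to the true law.* Let $\mathcal A$ be the event that $\tau>N$ and that no innovation was truncated. Put $Y'=Y1_{\mathcal A}$. Then $|Y'|\le1$, $\ \mathbb Q(\mathcal A^c)\le Ct$, and $|\mathbb E_{\mathbb Q}Y'|\le Ct+o(1)$ by Cauchy–Schwarz.

For any variable $f$ with $|f|\le1$, factoring the difference of the densities gives

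$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le\mathsf H^2+2\mathsf H\,(\mathbb E_{\mathbb Q}f^2)^{1/2}.$$

Apply this to $Y'$, $(Y')^2$ and $1_{\mathcal A^c}$, with $\mathsf H^2\le Ct$. It follows that $|\mathbb E_{\mathbb P}Y'|$, $\ \mathbb E_{\mathbb P}(Y')^2$ and $\mathbb P(\mathcal A^c)$ are all at most $Ct+o(1)$.

Outside an event of probability $Ct+o(1)$, (18) now gives

$$\sqrt{N+1}\,(\hat r_N-r)/\epsilon\le\zeta+Y'',\qquad Y''=Y'-c_1\sqrt t,\qquad |Y''|\le2 .$$

The clipping function $\varphi$ is increasing and odd. It satisfies

$$|\varphi(\zeta+Y'')-\varphi(\zeta)-Y''|\le|Y''|\,1_{|\zeta|>M-2}.$$

Hence the expectation in the theorem is at most

$$-c_1\sqrt t+C\sqrt t\ \mathbb P(|\zeta|>M-2)^{1/2}+CMt+o(1).$$

Choose $M$ large and then $t_0$ small. This proves the first inequality.

Under the EKF's Gaussian, the same clipped variable has mean zero by symmetry. Its posterior mean is therefore at most $2M\mathsf d_N$ in absolute value. This proves the second inequality. ∎
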